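\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of the Two-Port Passivity Criterion for Series Damped Elastic Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mengilli, Caliskan, Orhan and Patoglu gave necessary and sufficient conditions for the two-port passivity of a linear series damped elastic actuator with cascaded PI control and a spring-damper virtual coupler. Their proof treats pole locations, residues and two real-part inequalities separately. We give a shorter, self-contained proof under the same sign assumptions on the parameters. It shows that the last of their conditions, which expresses the non-negativity of one cubic on the half-line, implies all the others. No Routh array, residue computation or Sturm sign count is needed. The printed form of that last condition contains two misprints and fails in some boundary cases, as we show by exact examples. We prove the corrected criterion on the whole parameter range, including the boundary and zero integral gains.
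\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{robot} that is in contact with a person has to remain stable although the dynamics of the person are unknown. Passivity of the controlled device is the usual way to guarantee this~\cite{ColgateHogan}. If the virtual environment is unknown as well, the device is treated as a two-port, and a virtual coupler is placed between it and the environment~\cite{Colgate95,Adams99}.

Series elastic actuation (SEA) measures force through a spring~\cite{Pratt}, and series damped elastic actuation (SDEA) adds a damper across that spring. For SDEA under velocity-sourced impedance control (VSIC), Mengilli \emph{et al.}~\cite[Thm.~5]{MCOP} characterize two-port passivity by four conditions: a Routh inequality, a residue condition, and sign conditions on two cubics $r$ and $t$.

\smallskip
\emph{Contributions:} We reprove this theorem, for the same linear model and parameter range, from one observation: on the positive half-line, $t\ge0$ forces $r>0$. This strict inequality excludes poles at non-zero frequencies, so no residue has to be computed. Evaluating $r$ at two points then gives the Routh inequality. Hence the condition on $t$ alone is necessary and sufficient.

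The condition on $t$ is not correct exactly as printed in~\cite{MCOP}. Besides two misprints, it contains a strict inequality that rejects some passive systems on the boundary of the passive region. Theorem~\ref{thm:main} is the corrected statement. It also recovers the strict form of~\cite{MCOP} away from two explicit boundary cases.

\smallskip
\emph{Outline:} Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim} and~\ref{sec:system} fix the definitions and the model. Section~\ref{sec:main} states three lemmas and the theorem, and Section~\ref{sec:num} gives the boundary examples. Section~\ref{sec:disc} compares the two proofs, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{Passivity of SEA and SDEA}

Vallery \emph{et al.}~\cite{Vallery} and Tagliamonte and Accoto~\cite{Tagliamonte} derived sufficient conditions for the one-port passivity of SEA under VSIC. Tosun and Patoglu~\cite{Tosun} obtained exact conditions for rendering a null impedance or a spring. They also showed, by substituting parameter bounds into the Hurwitz determinant, that their real-part conditions imply stability except in one degenerate case (Lemma~1 of the arXiv version). This is the closest precedent for our Lemma~\ref{lem:stab}, which deals with the damped actuator.

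The model, the cubics $r$ and $t$, and the two-port criterion are due to Mengilli \emph{et al.}~\cite{MCOP}. Passivity of SDEA is studied further in~\cite{WHC,Thesis}, and Kenanoglu and Patoglu~\cite{Kenanoglu} interpret passivity bounds through passive physical realizations. We have seen only the abstracts of these three works. The proof in~\cite{MCOP} is the only proof of the two-port criterion known to us, and it is the one we compare with.

\subsection{Tests for Stability and Non-Negativity}

Chen and Smith~\cite{ChenSmith} gave a positive-real test that avoids residues, together with a geometric criterion for a cubic to be non-negative on the half-line. A discriminant criterion is due to Schmidt and He\ss~\cite{Schmidt}, and Qi, Song and Zhang~\cite{Qi} separate the strict and non-strict cases using Sturm sequences. Lemma~\ref{lem:cubic} is a variant of these known criteria. Its proof combines the geometric idea of inspecting the local minimum with the first remainder of the Sturm sequence used in~\cite{MCOP,Qi}.

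Proving stability from the ratio of the even and odd parts of a polynomial is classical~\cite{Holtz}, and the expansion~\eqref{eq:foster} below is Foster's~\cite{Foster}. We credit these ideas but do not invoke any of the cited results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Two-Port Passivity}

We use the same frequency-domain notion as~\cite[Thm.~2]{MCOP}; see~\cite{Haykin}.

\begin{definition}
A two-port with real-rational hybrid parameters $h_{ij}$ is \emph{passive} if:
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item no $h_{ij}$ has a pole with $\re s>0$;
\item all poles on the imaginary axis are simple and have real positive residues;
\item at each $s=j\omega$ that is not a pole, $\re h_{11}\ge0$, $\re h_{22}\ge0$, and
\[
\Delta:=\re h_{11}\,\re h_{22}-\tfrac14\bigl|\overline{h_{12}}+h_{21}\bigr|^2\ge0 .
\]
\end{enumerate}
\end{definition}

The precise form of (P2) plays no role here, because (P3) will exclude poles on the imaginary axis for our system.

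\subsection{Sign Conditions for a Cubic}

For a real polynomial $p(x)=p_3x^3+p_2x^2+p_1x+p_0$ with $p_3\ge0$, put
\[
\sigma=p_2^2-3p_1p_3,\quad \eta=p_1p_2-9p_0p_3,\quad \zeta=p_1^2-3p_0p_2 .
\]
We consider three conditions:
\begin{itemize}[leftmargin=3em]
\item[(S1)] $p_1\ge0$ and $p_2+\sqrt{3p_1p_3}\ge0$;
\item[(S2)] $\sigma>0$, $\eta<0$ and $\eta^2\ge4\sigma\zeta$;
\item[(S2$'$)] $\sigma>0$, $\eta<0$ and $4p_2\eta<4p_1\sigma+3p_3\eta^2/\sigma$.
\end{itemize}
Conditions (S1) and (S2$'$) are those of~\cite{MCOP}. Since $p_2\eta-p_1\sigma=3p_3\zeta$, we have
\begin{equation}\label{eq:disc}
4p_1\sigma^2-4p_2\sigma\eta+3p_3\eta^2=3p_3(\eta^2-4\sigma\zeta).
\end{equation}
Thus, for $p_3>0$, (S2$'$) is (S2) with its last inequality made strict. For $p_3=0$, (S2$'$) never holds.

\section{System Description}\label{sec:system}

\subsection{Parameters}

The actuator has mass $M$ and damping $B$. It drives the end-effector through a spring $K_f$ and a parallel damper $B_f$. The PI gains are $P_m,I_m$ in the velocity loop and $P_f,I_f$ in the force loop. A fraction $1-\alpha$ of the interaction force is compensated by feed-forward. The virtual coupler has stiffness $k_{22}$ and damping $b_{22}$. As in~\cite{MCOP}, we assume throughout that
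\begin{equation}\label{eq:signs}
\begin{gathered}
K_f,\,M,\,B,\,P_m,\,P_f,\,k_{22}>0,\\
B_f,\,I_m,\,I_f,\,b_{22}\ge0,\qquad 0\le\alpha\le1 .
\end{gathered}
\end{equation}
We write $\rho=B+P_m$, $\mu=I_m/P_m$ and $\nu=I_f/P_f$.

\subsection{Two-Port Model in Factored Form}

Define the polynomials
\begin{align*}
W&=B_fs+K_f, & C&=(P_ms+I_m)(P_fs+I_f),\\
A&=Ms^2+\rho s+I_m, & E&=A+\alpha W,
\end{align*}
and $D=s^2E+WC$. The hybrid parameters of~\cite{MCOP} are
\begin{equation}\label{eq:model}
\begin{aligned}
h_{11}&=\frac{sWA}{D}, & h_{12}&=\frac{WC}{D}=1-\frac{s^2E}{D},\\
h_{21}&=-1, & h_{22}&=\frac{s}{b_{22}s+k_{22}} .
\end{aligned}
\end{equation}
The expanded form printed there is obtained from $D=\sum a_is^i$ and $WA=\sum n_is^i$, where
\begin{align*}
a_4&=M,\qquad a_3=\rho+B_f(\alpha+P_mP_f),\\
a_2&=I_m+K_f(\alpha+P_mP_f)+B_fP_mP_f(\mu+\nu),\\
a_1&=B_fI_mI_f+K_fP_mP_f(\mu+\nu),\qquad a_0=K_fI_mI_f,\\
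n_3&=B_fM,\qquad n_2=B_f\rho+K_fM,\\
n_1&=B_fI_m+K_f\rho,\qquad n_0=K_fI_m .
\end{align*}
Here $a_4,a_3,a_2>0$ and $a_1,a_0\ge0$, and $a_1=0$ only if $I_m=I_f=0$. Put $\lambda=a_0/a_1$ if $a_1>0$, and $\lambda=0$ otherwise. In both cases $a_0=\lambda a_1$.

\section{Two-Port Passivity of SDEA under VSIC}\label{sec:main}

Set $e=I_m+\alpha K_f$ and, in the notation of~\cite{MCOP},
\begin{align*}
\kappa_1&=P_fI_m-BI_f,\\
\kappa_3&=\alpha\rho+P_mP_f\bigl(\rho-M(\mu+\nu)\bigr),\\
\tau_1&=4B_f-b_{22},\qquad \tau_2=2Me-(\rho+\alpha B_f)^2 .
\end{align*}
At $s=j\omega$, the following moduli are polynomials in $x=\omega^2$:
\begin{gather*}
|A|^2=M^2x^2+(\rho^2-2I_mM)x+I_m^2,\\
|W|^2=B_f^2x+K_f^2,\qquad |E|^2=M^2x^2-\tau_2x+e^2 .
\end{gather*}
Define
\begin{align}
r(x)&=B_fx|A|^2+|W|^2(\kappa_3x+I_m\kappa_1),\label{eq:r}\\
t(x)&=4b_{22}\,r(x)-(k_{22}^2+b_{22}^2x)|E|^2 .\label{eq:t}
\end{align}
These are the two cubics of~\cite{MCOP}. Their coefficients are
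\begin{align*}
r_3&=B_fM^2,\qquad r_2=B_f(\rho^2+B_f\kappa_3-2I_mM),\\
r_1&=K_f^2\kappa_3+B_fI_m^2+B_f^2I_m\kappa_1,\qquad r_0=K_f^2I_m\kappa_1,\\
t_3&=M^2b_{22}\tau_1,\qquad t_2=4b_{22}r_2+b_{22}^2\tau_2-k_{22}^2M^2,\\
t_1&=4b_{22}r_1+k_{22}^2\tau_2-b_{22}^2e^2,\qquad t_0=4b_{22}r_0-k_{22}^2e^2 .
\end{align*}

\begin{lemma}\label{lem:id}
For $s=j\omega$ and $x=\omega^2$,
\begin{equation}\label{eq:re}
\re\bigl(sWA\overline D\bigr)=x\,r(x).
\end{equation}
Wherever $D(j\omega)\ne0$,
\begin{equation}\label{eq:freq}
\begin{gathered}
\re h_{11}=\frac{x\,r(x)}{|D|^2},\qquad \re h_{22}=\frac{b_{22}x}{k_{22}^2+b_{22}^2x},\\
\Delta=\frac{x^2\,t(x)}{4|D|^2(k_{22}^2+b_{22}^2x)} .
\end{gathered}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:stab}
Suppose that $B_f>0$ and that $r(x)>0$ for all $x>0$. Then $\lambda a_3^2<a_2a_3-a_1a_4$, and $h_{11}$ and $h_{12}$ have no pole with $\re s\ge0$.
\end{lemma}

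\begin{lemma}\label{lem:cubic}
A real polynomial $p$ of degree at most three is non-negative on $[0,\infty)$ if and only if $p_0\ge0$, $p_3\ge0$, and (S1) or (S2) holds. If $p_3>0$ and $p>0$ on $(0,\infty)$, then (S1) or (S2$'$) holds.
\end{lemma}

\begin{theorem}\label{thm:main}
For the two-port~\eqref{eq:model} with parameters satisfying~\eqref{eq:signs}, consider the following conditions.
\begin{itemize}[leftmargin=3em]
\item[(a)] $\lambda a_3^2\le a_2a_3-a_1a_4$.
\item[(b)] If $h_{11}$ has a pair of poles on the imaginary axis, then $\beta:=a_3n_1-a_1n_3>0$ and
\[
\beta(a_2a_3-2a_1a_4)=(a_3n_0-a_1n_2)a_3^2 .
\]
\item[(c-i)] $r$ satisfies (S1) or (S2$'$).
\item[(c-ii)] $t_0\ge0$, $0<b_{22}\le4B_f$, and $t$ satisfies (S1) or (S2).
\end{itemize}
Then the following are equivalent:
\begin{enumerate}
\item the two-port is passive;
\item (a), (b), (c-i) and (c-ii) all hold;
\item (c-ii) holds;
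\item $t(x)\ge0$ for all $x\ge0$.
\end{enumerate}
If $b_{22}\ne4B_f$ and $t$ has no positive multiple root, then (S2) may be replaced by (S2$'$) in (c-ii).
\end{theorem}

\begin{remark}\label{rem:dict}
The equivalence of 1) and 2) is Theorem~5 of~\cite{MCOP}, with the corrections listed in Remark~\ref{rem:corr}. Conditions (a), (b) and (c-i) are unchanged. For (a), this follows from
\[
\lambda=\frac{K_f\mu\nu}{B_f\mu\nu+K_f(\mu+\nu)}
\]
and
\begin{multline*}
a_2a_3-a_1a_4=B_f(\alpha+P_mP_f)a_2+K_f\kappa_3\\
+B_fP_mP_f\bigl(\rho(\mu+\nu)-M\mu\nu\bigr)+I_m\rho .
\end{multline*}
The quantities $\sigma,\eta$ are called $\rho_1,\rho_2$ in~\cite{MCOP} when $p=r$, and $\tau_3,\tau_4$ when $p=t$. The bound on $k_{22}^2$ printed there is $t_0\ge0$ divided by $e^2$. Our forms of (a) and of this bound remain meaningful when $\mu=\nu=0$ or $e=0$.
\end{remark}

\begin{remark}\label{rem:corr}
Condition (c-ii) differs from the printed one in three places.
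\begin{itemize}
\item The radical $M\sqrt{3b_{22}}$ in (ii1) of~\cite{MCOP} should be $M\sqrt{3b_{22}\tau_1t_1}=\sqrt{3t_1t_3}$.
\item The product $t_0\kappa_1$ in $\tau_4$ should be $t_0$.
\item We use (S2) where~\cite{MCOP} uses (S2$'$).
\end{itemize}
The first two are misprints: the corrected expressions are what the cubic test of~\cite{MCOP} gives for $t$. The third matters only in the two boundary cases named at the end of Theorem~\ref{thm:main}. The next section shows that it is needed in both.
\end{remark}

\section{Numerical Evaluations}\label{sec:num}

Both examples use exact arithmetic, with
\[
M=K_f=B_f=I_m=P_f=1,\quad P_m=\tfrac12,\quad I_f=\alpha=0 .
\]
In both, $\kappa_1=1$ and $t_1<0$, so the two misprints have no effect and (S1) fails for $t$.

\begin{example}[A double root]
Take $B=3/2$ and $b_{22}=k_{22}=3$. Then
\[
r=x^3+2x^2+2x+1,\qquad t=3(x+1)(x-1)^2,
\]
so the system is passive. For $t$ we find $\sigma=36$ and $\eta=-72$, and both sides of the last inequality in (S2$'$) equal $864$. The printed criterion therefore rejects this system.
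\end{example}

\begin{example}[Maximal coupler damping]
Take $B=7/2$ and $b_{22}=4=4B_f$. Then
\[
t=16(x+1)^2-k_{22}^2(x^2+14x+1).
\]
For $k_{22}^2=3$ this is $13x^2-10x+13$, and the system is passive. For $k_{22}^2=9$ it is $7x^2-94x+7$, and the system is not passive. In both cases $t_0>0$, $\sigma>0$ and $\eta<0$, and the two sides of the last inequality in (S2$'$) are equal. The printed criterion rejects both systems, and merely allowing equality would accept both. Condition (S2), in which the factor $p_3$ of~\eqref{eq:disc} has been cancelled, distinguishes them.
\end{example}

\section{Discussion}\label{sec:disc}

\subsection{Comparison of the Proofs}

The proof in~\cite{MCOP} translates each of (P1)--(P3) into inequalities on the parameters. It needs the Routh test, the singular case of the Routh array, the residues at a conjugate pair of poles, and a case analysis of a Sturm sign table (Lemmas~2--5 there).

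We start instead from $\Delta\ge0$. The factorization $1-h_{12}=s^2E/D$ shows that the off-diagonal term of $\Delta$ does not vanish at non-zero frequencies. The singular case and its residues therefore never arise. The Routh test is replaced by two evaluations of $r$ and one partial fraction identity, and the sign table by one polynomial division. The equivalence of 1) and 4) does not even use Lemma~\ref{lem:cubic}, which only converts the signs of $r$ and $t$ into coefficient inequalities.

\subsection{Choice of the Virtual Coupler}

By~\eqref{eq:t}, $t(x)$ is a concave function of $(k_{22},b_{22})$ for each $x\ge0$. For a fixed plant and controller, the couplers that give a passive two-port thus form a convex set. In particular, the largest admissible $k_{22}$ is concave in $b_{22}$ wherever it is defined, as asserted in~\cite{MCOP}.

\section{Conclusion}\label{sec:conc}

For the linear model~\eqref{eq:model} under~\eqref{eq:signs}, two-port passivity is equivalent to the non-negativity of the single cubic $t$ on $[0,\infty)$. This gives a short proof of the criterion of Mengilli \emph{et al.}, corrects its boundary cases, and shows that three of its four conditions are redundant.

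\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:id}]
Put $G=\alpha s^2+C$, so that $D=s^2A+WG$. At $s=j\omega$,
\[
sWA\overline D=-x|A|^2\,sW+|W|^2\,sA\overline G .
\]
Here $\re(sW)=-B_fx$, while
\begin{align*}
sA&=-\rho x+j\omega(I_m-Mx),\\
G&=I_mI_f-(\alpha+P_mP_f)x+j\omega(P_fI_m+P_mI_f)
\end{align*}
give $\re(sA\overline G)=x(\kappa_3x+I_m\kappa_1)$. This proves~\eqref{eq:re} and the formula for $\re h_{11}$. The formula for $\re h_{22}$ is immediate. The one for $\Delta$ follows from
\[
\bigl|\overline{h_{12}}+h_{21}\bigr|=|1-h_{12}|=x|E|/|D|
\]
and the definition~\eqref{eq:t}.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:stab}]
Put $\delta=a_2a_3-a_1a_4-\lambda a_3^2$. If $a_1=0$, then $\delta=a_2a_3>0$. Suppose that $a_1>0$. Writing~\eqref{eq:re} in terms of the coefficients of $WA$ and $D$ gives
\begin{multline*}
r(x)=(n_3x-n_1)(a_4x^2-a_2x+a_0)\\
+(n_2x-n_0)(a_3x-a_1).
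\end{multline*}
The first summand vanishes at $u=n_1/n_3>0$ and the second at $v=a_1/a_3>0$. Using $a_0=\lambda a_3v$, we get
\[
r(u)=a_3(n_2u-n_0)(u-v),\qquad r(v)=\frac{n_3v}{a_3}(u-v)\,\delta .
\]
We have $n_2u>n_0$, because $u>I_m/M$ and $n_2>K_fM$. So $r(u)>0$ gives $u>v$, and then $r(v)>0$ gives $\delta>0$.

It remains to locate the poles. For $\re s>0$ we have
\begin{equation}\label{eq:foster}
\frac{D(s)}{a_3s^3+a_1s}=1+\frac{a_4}{a_3}s+\frac{\lambda}{s}+\frac{\delta/a_3}{a_3s+a_1/s},
\end{equation}
as one checks by clearing the denominator. The right side has real part at least $1$, so $D(s)\ne0$. For $s=j\omega\ne0$, the right side of~\eqref{eq:re} is positive, so again $D(s)\ne0$.

Finally, since $a_2>0$, a zero of $D$ at the origin has order at most two. It has order two only if $I_m=I_f=0$, and then $A(0)=0$. In every case it is cancelled by the numerators $sWA$ and $s^2E$ in~\eqref{eq:model}.
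\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:cubic}]
The inequalities $p_0,p_3\ge0$ are necessary, so assume them. We have $p'(0)=p_1$, and if $p_1\ge0$, the arithmetic-geometric mean inequality gives
\[
\inf_{x>0}p'(x)/x=2\bigl(p_2+\sqrt{3p_1p_3}\bigr).
\]
So (S1) says exactly that $p$ is non-decreasing on $[0,\infty)$, and then $p\ge0$ there. Suppose that (S1) fails. We show that $p\ge0$ on $[0,\infty)$ if and only if (S2) holds.

If $p_3=0$, then $\sigma=p_2^2$, $\eta=p_1p_2$ and $\eta^2-4\sigma\zeta=3p_2^2(4p_0p_2-p_1^2)$. Hence (S2) means that $p_1<0<p_2$ and $p_1^2\le4p_0p_2$. This is the condition for a polynomial of degree at most two that decreases somewhere on $[0,\infty)$ to be non-negative there.

If $p_3>0$, then $p'$ has real roots $x_-<x_+$ with $x_+>0$. So $\sigma>0$, and $p\ge0$ on $[0,\infty)$ if and only if $p(x_+)\ge0$. Put $x_0=-\eta/(2\sigma)$. Division of $p$ by $p'$, and the identity~\eqref{eq:disc}, give
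\begin{gather*}
9p_3\,p(x)=(3p_3x+p_2)\,p'(x)+2\sigma(x_0-x),\\
4\sigma^2p'(x_0)=3p_3(\eta^2-4\sigma\zeta).
\end{gather*}
By the first identity, $p(x_\pm)$ has the sign of $x_0-x_\pm$. By the second, (S2) says that $x_0>0$ and $x_0\notin(x_-,x_+)$. The case $0<x_0\le x_-$ cannot occur: $p$ would increase strictly on $[0,x_-]$, giving $0\ge p(x_-)>p_0$. Therefore
\[
\text{(S2)}\iff x_0\ge x_+\iff p(x_+)\ge0 .
\]
If $p(x_+)>0$, then $x_0>x_+$, so $p'(x_0)>0$ and (S2$'$) holds. This proves the last assertion.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
1)$\Rightarrow$4). By (P3) and~\eqref{eq:freq}, $t(x)\ge0$ for all but finitely many $x>0$. By continuity, $t\ge0$ on $[0,\infty)$.

\smallskip
4)$\Rightarrow$1) and 2). For $\omega\ne0$, the imaginary part $\omega(\rho+\alpha B_f)$ of $E(j\omega)$ is non-zero. So~\eqref{eq:t} gives
\[
4b_{22}\,r(x)\ge(k_{22}^2+b_{22}^2x)|E|^2>0\qquad(x>0).
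\]
Hence $b_{22}>0$, and $r>0$ on $(0,\infty)$. From $t_3\ge0$ we get $b_{22}\le4B_f$, and so $B_f>0$.

Lemma~\ref{lem:stab} now gives (a) and shows that $h_{11}$ and $h_{12}$ have no pole with $\re s\ge0$. Neither do $h_{21}$ and $h_{22}$. Thus (P1) holds, and (P2) and (b) hold vacuously. Condition (P3) follows from~\eqref{eq:freq}, extended to $\omega=0$ by continuity. Lemma~\ref{lem:cubic} applied to $t$ gives (c-ii). Its last assertion applied to $r$, for which $r_3=B_fM^2>0$, gives (c-i).

\smallskip
2)$\Rightarrow$3) is trivial.

\smallskip
3)$\Rightarrow$4). The bounds $0<b_{22}\le4B_f$ give $t_3\ge0$, so Lemma~\ref{lem:cubic} applies to $t$.

\smallskip
For the final statement, $0<b_{22}<4B_f$ gives $t_3>0$, so (S2$'$) implies (S2). Conversely, if (c-ii) holds, then $t\ge0$ on $[0,\infty)$, and any positive root of $t$ is multiple. If there is no such root, the last assertion of Lemma~\ref{lem:cubic} gives (S1) or (S2$'$).
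\end{IEEEproof}

\end{document}
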